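# Multiplicative Output Feedback Equivalence of Polynomial Chen-Fliess Series: Undecidable for Dynamic Feedback, Decidable for Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative dynamic and static output feedback are known to act on Chen-Fliess series as transformation groups. This paper has two goals, both concerning plants whose generating series are polynomials. The first is to show that no algorithm recognizes the dynamic orbits. A fixed single-input, multi-output plant with integer coefficients is constructed for which it is undecidable whether a given polynomial is one of its closed-loop series. This holds whether the controllers are formal, locally convergent, or finite-dimensional and analytic. The second goal is to show that static feedback behaves in the opposite way. Two proper polynomial plants related by a formal static feedback are also related by an algebraic, hence convergent, one. For rational coefficients, the existence of such a feedback is decidable.

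## 1. Introduction

The objective of this paper is to determine how far the two group actions of Venkatesh (2022) can be developed into a classification of plants. In that work a Chen-Fliess series $y=F_c[u]$ (Fliess, 1981) is placed in the dynamic loop $u=vF_d[y]$ or in the static loop $u=vf_d(y)$. The closed-loop series is given explicitly, each connection is shown to be a group action on the plant, and the identification of the feedback invariants is left open. A basic test for any list of invariants is whether it decides the equivalence of two *polynomial* plants, meaning plants whose generating series have finite support.

Consider first dynamic feedback. In the single-input, single-output (SISO) case, class and relative degree are invariants (Ebrahimi-Fard and Venkatesh, 2023). Invariants of SISO plants under related groups appear in Gray and Ebrahimi-Fard (2017) and Gray and Duffaut Espinosa (2018). On the algorithmic side, equality of the input-output maps of two input-affine systems with polynomial dynamics is decidable (Clemente, 2025). It is shown here that equality *up to multiplicative dynamic feedback* is undecidable, even for one fixed polynomial plant with a single input and sufficiently many outputs (Theorem 3.1 and Corollary 3.1). Hence no finite computable list of invariants is complete for multi-output plants. A second, explicit example consists of two polynomial plants with ten outputs, depending affinely on a real parameter. They are related by a formal controller exactly when the parameter is not a positive rational number (Theorem 3.2).

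The closest earlier result is that of Denef and Lipshitz (1984): the existence of power series solutions of linear partial differential equations with polynomial coefficients is undecidable. Theorem 3.2 borrows their use of Euler operators. Counter machines have also been encoded in differential algebra, for example by Umirbaev (2016). The new step is a plant whose controllers are forced to solve a prescribed linear differential system. The derivations in that system do not commute, so the theorem of Denef and Lipshitz does not apply to it directly.

Consider next static feedback. For proper polynomial plants with any numbers of inputs and outputs, it is shown that a formal feedback law relating two of them can be replaced by an algebraic one (Theorem 4.1). Equivalence is then decidable when the coefficients are rational (Theorem 4.2). The proof uses a separate algebraicity principle of the kind found in Sharipov and Sukhov (1996) and Merker (2001), together with nested Artin approximation.

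Section 2 collects the required facts about interconnections and algebraic series. Dynamic feedback is treated in Section 3 and static feedback in Section 4. The last section gives conclusions and open questions.

## 2. Preliminaries

For a finite alphabet $X$, let $\mathbb R^q\langle\langle X\rangle\rangle$ be the set of formal series $c=\sum_{\eta\in X^*}(c,\eta)\eta$ with coefficients in $\mathbb R^q$. A series is *proper* if $(c,\emptyset)=0$, and *purely improper* if no component of $(c,\emptyset)$ vanishes. Its *order* is the least length of a word in its support. Topological notions refer to the ultrametric defined by the order.

**All products, powers and reciprocals of series are taken in the shuffle algebra**, which is a commutative integral domain. A string of letters still denotes a word. For a letter $x$, let $I_x$ be left catenation by $x$, and let $D_x$ be the left shift, $(D_xa,\eta)=(a,x\eta)$. Each $D_x$ is a derivation, and

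$$D_xI_{x'}=\delta_{xx'},\qquad a=(a,\emptyset)+\sum_{x\in X}I_xD_xa .$$

If $\theta$ is a commutative formal series and $\xi$ is a vector of proper series, then $\theta(\xi)$ denotes their Wiener-Fliess composition, that is, substitution in the shuffle algebra. The shifts obey the chain rule on such expressions.

### 2.1 Interconnections of Chen-Fliess Series

Let $X=\{x_0,\dots,x_m\}$ and $X'=\{x'_0,\dots,x'_q\}$. Under $c\mapsto F_c[u]$, the shuffle product becomes the pointwise product, and $I_{x_i}$ becomes integration against $u_i$, where $u_0=1$. Accordingly, if $D_{x_i}a=0$ for all $i\ge1$, then $D_{x_0}a$ is written $\dot a$.

The cascade of $d\in\mathbb R^m\langle\langle X'\rangle\rangle$ with $e\in\mathbb R^q\langle\langle X\rangle\rangle$ has generating series

$$d\circ e=\sum (d,x'_{j_1}\cdots x'_{j_t})\,\psi_{j_1}\cdots\psi_{j_t}1,\qquad \psi_ja=I_{x_0}(e_ja),\quad e_0=1. \tag{1}$$

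For $g\in\mathbb R^m\langle\langle X\rangle\rangle$, let $\Phi_ga$ denote the multiplicative mixed composition product $a\,\check\circ\,{}^\delta g$, which generates $v\mapsto F_a[vF_g[v]]$. The map $\Phi_g$ is a continuous unital algebra homomorphism, and it is bijective when $g$ is purely improper. With $g_0=1$,

$$\Phi_gI_{x_i}a=I_{x_i}(g_i\Phi_ga),\qquad D_{x_i}\Phi_ga=g_i\Phi_gD_{x_i}a,\qquad \Phi_g(d\circ c)=d\circ\Phi_gc \tag{2}$$

(Gray and Ebrahimi-Fard, 2017; Venkatesh, 2022). Controllers will be built from the following form of the fundamental formula.

**Lemma 2.1** (Fliess, 1981). *Let $\mathbf f_0,\dots,\mathbf f_q$ be formal vector fields and $\theta$ a formal function at the origin of a finite-dimensional space. Put $(d,x'_{j_1}\cdots x'_{j_t})=(\mathbf f_{j_t}\cdots\mathbf f_{j_1}\theta)(0)$. If a vector $\xi$ of proper series satisfies $\dot\xi=\sum_{j=0}^q e_j\mathbf f_j(\xi)$, then $\theta(\xi)=d\circ e$.*

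*Proof:* The chain rule gives $\theta(\xi)=\theta(0)+\sum_j\psi_j\big((\mathbf f_j\theta)(\xi)\big)$. Iterating this identity gives (1). ∎

If the $\mathbf f_j$ and $\theta$ are analytic, then $d$ is called *analytically realizable*. Such a series is locally convergent.

### 2.2 The Two Feedback Groups

The starting point is the following result.

**Theorem 2.1** (Venkatesh, 2022). *Let $c\in\mathbb R^q\langle\langle X\rangle\rangle$.*

1. *For purely improper $d\in\mathbb R^m\langle\langle X'\rangle\rangle$, the dynamic closed-loop series $c\,\check{@}\,d$ is the unique solution of $e=\Phi_{d\circ e}\,c$. This defines an action of the shuffle group of such $d$.*
2. *For proper $c$ and purely improper $d\in\mathbb R^m[[y_1,\dots,y_q]]$, the static closed-loop series $c\,\bar{@}\,d$ is the unique proper solution of $e=\Phi_{d(e)}\,c$. This defines an action of the multiplicative group of such $d$.*

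**Definition 2.1.** Two series are *dynamically equivalent*, respectively *statically equivalent*, if they lie in one orbit of the first, respectively the second, action. For either action, written $@$, the series $c$ and $e$ are *equivalent to order $n$* if $\operatorname{ord}(c\,@\,d-e)>n$ for some $d$.

The next lemma shows that a failure of equivalence is always visible at some finite order.

**Lemma 2.2.** *For either action, series that are equivalent to every order are equivalent. Given $n$ and two polynomials with rational coefficients, equivalence to order $n$ is decidable.*

*Proof:* Apply induction on word length to the fixed point equations. The coefficients of $c\,@\,d$ up to length $n$ are then computable polynomials over $\mathbb Q$ in those of $c$ and $d$ up to length $n$. The second claim follows from the decidability of the real field (Tarski, 1951).

The Lie group $G_n$ of controllers truncated at length $n$ thus acts polynomially on truncated plants. The set $T_n\subset G_n$ of elements carrying $c$ to $e$ is, by hypothesis, a nonempty coset of a stabilizer. The images of $T_{n'}$ in $G_n$, for $n'\ge n$, form a decreasing sequence of cosets of semialgebraic subgroups. Such subgroups are closed and have finitely many components, so the sequence stabilizes. The stable images form an inverse system of nonempty sets with surjective maps. Any element $d$ of its limit satisfies $c\,@\,d=e$. ∎

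### 2.3 Powers of an Integrated Input

One input can imitate any finite number of independent inputs. Let $m=1$, and let $V=x_1$ be the series of the integrated input. For an auxiliary alphabet $W=\{w_0,\dots,w_r\}$, write $I_j,D_j$ for $I_{w_j},D_{w_j}$. Define $\iota a=a\circ(V,V^2,\dots,V^r)$. Then $\iota:\mathbb R\langle\langle W\rangle\rangle\to\mathbb R\langle\langle X\rangle\rangle$ is a continuous algebra homomorphism with

$$\iota I_ja=I_{x_0}(V^j\,\iota a). \tag{3}$$

**Lemma 2.3.** *The map $\iota$ is injective.*

*Proof:* If $\iota a=0$, then $a$ is proper and $0=D_{x_0}\iota a=\sum_jV^j\,\iota D_ja$. Since $D_{x_1}V=1$ and $D_{x_1}\iota=0$, applying $D_{x_1}^r,D_{x_1}^{r-1},\dots$ in turn gives $\iota D_ja=0$ for every $j$. The kernel therefore consists of proper series and is stable under all shifts. Hence it is zero. ∎

### 2.4 Algebraic Series

This subsection is used only in Section 4. In both places $m$ is arbitrary and $D_i$ means $D_{x_i}$.

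A commutative power series is *algebraic* if it is algebraic over the polynomial ring. Real algebraic series converge near the origin. Two known results are needed.

**Theorem 2.2** (Popescu, 1986; Castro-Jiménez et al., 2019, Theorem 3.1). *Suppose that a linear system, whose coefficients and right-hand side are algebraic series in $(y,\zeta)$, has a formal solution in which certain components depend only on $y$. Then it has an algebraic solution with the same property.*

**Theorem 2.3** (Artin and Mazur, 1965; see also Alonso et al., 1992). *Any finite family of algebraic series in $y$ is part of a vector $\varphi(y)$ of power series satisfying a square polynomial system $Q(y,\varphi)=0$ with $\det\partial_\varphi Q(0,\varphi(0))\ne0$.*

The shuffle algebra of polynomials is freely generated by the Lyndon words (Radford, 1979). Fix $M\ge1$ and let $\zeta$ list the Lyndon words of length at most $M$. The ring $\mathcal P=\mathbb R[\zeta]$ contains all words of length at most $M$, so it is stable under the $D_i$. Its closure is $\widehat{\mathcal P}=\mathbb R[[\zeta]]$. Every iterated commutator of more than $M$ shifts annihilates $\zeta$, and hence $\widehat{\mathcal P}$.

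Let $E_j=\exp(\sigma D_j)$, an injective homomorphism from $\widehat{\mathcal P}$ to $\widehat{\mathcal P}[[\sigma]]$. Call $\phi\in\widehat{\mathcal P}$ *$j$-algebraic* if $E_j\phi$ is algebraic over $\widehat{\mathcal P}[\sigma]$. The following is a formal version of the separate algebraicity principle.

**Lemma 2.4.** *(a) If $\phi$ is $j$-algebraic, then so is every $D_i\phi$. (b) If $\phi$ is $j$-algebraic for $j=0,\dots,m$, then $\phi$ is algebraic over $\mathcal P$.*

*Proof:* (a) Observe that

$$E_jD_i\phi=\Big(\sum_{t<M}\frac{\sigma^t}{t!}\operatorname{ad}_{D_j}^tD_i\Big)E_j\phi .$$

The operator in parentheses is a derivation preserving $\widehat{\mathcal P}[\sigma]$. In characteristic zero it therefore preserves algebraicity over that ring.

(b) For $\mathbf j=(j_1,\dots,j_t)$, define the continuous homomorphism

$$\gamma_{\mathbf j}\phi=\big(\exp(\sigma_1D_{j_1})\cdots\exp(\sigma_tD_{j_t})\phi,\ \emptyset\big)\in\mathbb R[[\sigma_1,\dots,\sigma_t]].$$

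The first claim is that $\gamma_{\mathbf j}\phi$ is algebraic for every $\phi$ satisfying the hypothesis. This is clear for $t=0$. For $t\geq1$, put $\mathbf j'=(j_1,\dots,j_{t-1})$, $\sigma=\sigma_t$ and $\psi=E_{j_t}\phi$. Then $\gamma_{\mathbf j}\phi$ results from applying $\gamma_{\mathbf j'}$ to the coefficients of $\psi$.

Some finite family of series $\sigma^a\psi^b$ is linearly dependent over $\widehat{\mathcal P}$, so all maximal minors of its coefficient matrix vanish. They still vanish after $\gamma_{\mathbf j'}$ is applied. By (a) and induction, the entries then lie in an algebraic extension $\mathbb K$ of $\mathbb R(\sigma_1,\dots,\sigma_{t-1})$. The series $\sigma^a(\gamma_{\mathbf j}\phi)^b$ are thus linearly dependent over $\mathbb K$, which proves the claim.

Now let $\mathbf j$ consist of more and more copies of $(0,\dots,m)$. The kernels of $\gamma_{\mathbf j}$ in $\mathcal P$ form a decreasing chain of prime ideals. Their intersection is zero, because each coefficient of a series eventually occurs as a Taylor coefficient of its image. Since $\mathcal P$ has finite Krull dimension, one of the kernels is zero. For that $\mathbf j$, the polynomial map $\gamma=\gamma_{\mathbf j}\zeta$ has generic rank $\dim\zeta$, and $\gamma_{\mathbf j}\phi=\phi(\gamma)$.

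If $\theta\in\widehat{\mathcal P}$ and $\theta(\gamma)=0$, then the chain rule and the rank condition show that every partial derivative of $\theta$ also vanishes on $\gamma$. By iteration, $\theta=0$. Finally, the algebraic functions $\gamma,\phi(\gamma)$ have linearly dependent differentials. The Jacobian criterion gives a nonzero polynomial $Q$ with $Q(\gamma,\phi(\gamma))=0$. Hence $Q(\zeta,\phi)=0$. ∎

## 3. Equivalence Under Multiplicative Dynamic Output Feedback

Let $m=1$. The aim of this section is to convert a linear differential system into a question of dynamic equivalence, and then to make the system simulate a computation.

Fix $n\ge2$, and put $\mathcal Z=\mathbb R\langle\langle w_2,\dots,w_n\rangle\rangle$ and $z=(z_2,\dots,z_n)=(w_2,\dots,w_n)$. Given $\ell\times p$ polynomial matrices $B,A_2,\dots,A_n$, define $L:\mathcal Z^p\to\mathcal Z^\ell$ by

$$LK=B(z)K+\sum_{i=2}^nA_i(z)D_iK. \tag{4}$$

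Unit vectors are written $\mathbf 1_j$. Set $r=n+\ell+p$ and

$$\rho=(U^{n+1},\dots,U^{n+\ell})^T,\qquad \nu=(U^{n+\ell+1},\dots,U^{r})^T .$$

The plant attached to $L$ starts at the origin and has state equations

$$\frac{dU}{dt}=u,\qquad \frac{dz_i}{dt}=U^i\quad(2\le i\le n),\qquad \frac{d\omega}{dt}=\nu .$$

Its outputs, of which $U$ is the first, are

$$U,\ U^2,\ \dots,\ U^n, \tag{5a}$$

$$Y=\nu+B(z)^T\rho,\qquad Y_i=U^i\omega+A_i(z)^T\rho\quad(2\le i\le n), \tag{5b}$$

$$\omega_j,\quad U\omega_j,\quad \omega_j\omega_{j'},\quad U\omega_j\omega_{j'}\qquad(1\le j\le j'\le p). \tag{5c}$$

Its generating series $c_L$ is obtained from (5) by setting $U=V$, $z_i=\iota w_i$ and $\omega_j=\iota w_{n+\ell+j}$. It is a proper polynomial. The symbols $z_i$ and $\omega_j$ will also denote these letters of $W$.

For a word $f$ in $w_2,\dots,w_n$, define

$$h=\iota(I_0I_{n+1}f),\qquad g=1+h,\qquad e_{L,f}=\Phi_g\,c_L. \tag{6}$$

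The proper polynomial $e_{L,f}$ describes the plant driven by $u=vF_g[v]$. The question is whether this gain can be generated from the outputs.

From now on, $U$ denotes the series $\Phi_gV=I_{x_1}g$. The components of $e_{L,f}$ are then given by (5), with $z_i=I_{x_0}U^i$ and $\omega=I_{x_0}\nu$. Put

$$k=(1+h)^{-1},\qquad \beta=V-kU,\qquad s=\iota(I_{n+1}f),\qquad \phi_\eta=\iota\eta,$$

where $\eta$ runs over the suffixes of $f$, so that $\phi_\emptyset=1$. Since $D_{x_1}h=0$, one has $D_{x_1}\beta=1-kg=0$. Also $D_{x_0}V=D_{x_0}U=0$. Therefore (3) and $V=kU+\beta$ give

$$\dot h=s,\qquad \dot\beta=k^2sU,\qquad \dot\phi_{w_i\eta}=(kU+\beta)^i\phi_\eta,\qquad \dot s=(kU+\beta)^{n+1}\phi_f . \tag{7}$$

The first lemma extracts a solution of the linear system from an arbitrary formal controller.

**Lemma 3.1.** *If $c_L$ and $e_{L,f}$ are dynamically equivalent, then $LK=f\mathbf 1_1$ has a solution $K\in\mathcal Z^p$.*

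*Proof:* Write $c=c_L$ and $e=e_{L,f}=c\,\check{@}\,d$.

*Step 1: the controller as a series over $W$.* Each component $c_j$, including $c_0=1$, has the form $\sum_{i=0}^r V^i\,\iota\pi_{ji}$, where the polynomials $\pi_{ji}$ in $z$ and $\omega$ are read off from (5). Define

$$J_ja=\sum_iI_i(\pi_{ji}a).$$

Then $\iota J_ja=I_{x_0}(c_j\,\iota a)$. By (1),

$$d\circ c=\iota G,\qquad G=\sum(d,x'_{j_1}\cdots x'_{j_t})\,J_{j_1}\cdots J_{j_t}1 .$$

Only $1$, $\omega_j$ and $\omega_j\omega_{j'}$ contribute the operator $I_0$. Consequently,

$$D_0G=a_0+\sum_{j=1}^p\omega_ja_j \tag{8}$$

for some series $a_0,\dots,a_p$, where $a_0$ lies in the closed span of the $J_{j_1}\cdots J_{j_t}1$.

*Step 2: identification of $D_0G$.* Let a bar denote deletion of all words containing $w_0$ or $w_1$. This is an algebra homomorphism which commutes with $I_j$ for $j\ge2$. The claim is that

$$\overline{D_0G}=I_{n+1}f. \tag{9}$$

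The first component of $\Phi_gc=e=\Phi_{d\circ e}c$ reads $I_{x_1}g=I_{x_1}(d\circ e)$. Thus, by (2), $g=d\circ e=\Phi_g\iota G$.

Let $\chi$ collect the proper series $h,\beta,s$ and $\phi_\eta$, $\eta\neq\emptyset$. Expanding (7) in powers of $U$ gives $\dot\chi=\sum_{j=0}^{n+1}U^j\mathbf h_j(\chi)$ with analytic $\mathbf h_j$. By ultrametric contraction, this equation has a unique proper solution, and so does the equation

$$\tilde\chi=\sum_jI_j\mathbf h_j(\tilde\chi)$$

over $W$. Equations (2) and (3) give $\Phi_g\iota\tilde\chi=\chi$. Since $\Phi_g\iota$ is injective by Lemma 2.3, it follows that $G=1+\tilde h$ and $D_0G=\tilde s$.

All words of $\tilde h$ begin with $w_0$, and all words of $\tilde\beta$ begin with $w_1$. Applying the bar therefore replaces $k$ by $1$ and $\beta$ by $0$. The remaining equations then give $\overline{\tilde\phi_\eta}=\eta$ and $\overline{\tilde s}=I_{n+1}f$, which proves (9).

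*Step 3: a linear map into $\mathcal Z^\ell$.* Call the letters $w_j$ with $j>n$ *marked*. For words $\eta,\kappa$ in $w_2,\dots,w_n$ and $j>n$, the shuffle product $\eta\cdot I_j\kappa$ is the word $\eta w_j\kappa$ plus words of the same length whose marked letter lies further left. These products therefore form a homogeneous basis for the span of the words that have exactly one marked letter and no $w_0$ or $w_1$.

Define a linear map $\Lambda$ to be zero on all other words, and set

$$\Lambda(\eta\cdot I_{n+l}\kappa)=(\eta,\emptyset)\,\kappa\,\mathbf 1_l\qquad(1\le l\le\ell),$$

$$\Lambda(\eta\cdot I_{n+\ell+j}\kappa)=(\eta,\emptyset)\sum_{i=2}^nA_i\mathbf 1_j\,D_i\kappa\qquad(1\le j\le p).$$

The map $\Lambda$ lowers order by at most two. It thus extends continuously to all series, and the formulas hold for all $\eta,\kappa\in\mathcal Z$. Taking $\kappa=1$ shows that $\Lambda(\omega_ja)=0$ for every series $a$. Hence (8) and (9) give

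$$f\mathbf 1_1=\Lambda(a_0). \tag{10}$$

*Step 4: each $\Lambda(J_{j_1}\cdots J_{j_t}1)$ lies in $L\mathcal Z^p$.* The operators belonging to $1$, $U$ and (5c) introduce $w_0$ or $w_1$. The operator belonging to $U^i$, $2\le i\le n$, is $I_i$. Each operator belonging to (5b) adds exactly one marked letter. It is therefore enough to consider $I_{i_1}\cdots I_{i_b}J\kappa$, where $J$ belongs to (5b), $\kappa\in\mathcal Z$, and $i_1,\dots,i_b\in\{2,\dots,n\}$. Integration by parts,

$$I_i(\eta\cdot J\kappa)=(I_i\eta)\cdot J\kappa-J(\kappa\cdot I_i\eta),$$

reduces this series to a linear combination of terms $\eta\cdot J\kappa$ with $\eta,\kappa\in\mathcal Z$.

For the $j$th component of $Y$,

$$J\kappa=I_{n+\ell+j}\kappa+\sum_lI_{n+l}(B_{lj}\kappa),$$

so that $\Lambda(\eta\cdot J\kappa)=(\eta,\emptyset)\,L(\kappa\mathbf 1_j)$.

For the $j$th component of $Y_i$, integrating $I_i(\omega_j\kappa)$ by parts gives

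$$J\kappa=\omega_j\cdot I_i\kappa-I_{n+\ell+j}I_i\kappa+\sum_lI_{n+l}\big((A_i)_{lj}\kappa\big),$$

so that $\Lambda(\eta\cdot J\kappa)=(\eta,\emptyset)\,(0-A_i\mathbf 1_j\kappa+A_i\mathbf 1_j\kappa)=0$.

By (10), $f\mathbf 1_1$ lies in the closure of $L\mathcal Z^p$. Thus every finite set of the coefficient equations of $LK=f\mathbf 1_1$ is solvable. Each equation involves finitely many unknowns, so the right-hand sides define a linear functional on the span of the rows. Any linear extension of this functional is a solution. ∎

For the converse, regard $\xi=(z,h,\beta,(\phi_\eta)_{\eta\ne\emptyset})$ as independent coordinates, with $k=(1+h)^{-1}$ and $\phi_\emptyset=1$. Define vector fields $\mathbf g_0,\dots,\mathbf g_n$ by comparing powers of $U$ in

$$\sum_{i=0}^nU^i\mathbf g_i=\sum_{i=2}^nU^i\frac{\partial}{\partial z_i}+\sum_{w_i\eta}(kU+\beta)^i\phi_\eta\frac{\partial}{\partial\phi_{w_i\eta}} ,$$

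where the last sum is over the nonempty suffixes of $f$.

**Lemma 3.2.** *Suppose that $K\in\mathbb R[[\xi]]^p$ satisfies*

$$BK+\sum_{i=2}^nA_i\,\mathbf g_iK=k^{n+1}\phi_f\,\mathbf 1_1. \tag{11}$$

*Then $e_{L,f}=c_L\,\check{@}\,d$ for some $d$ with $(d,\emptyset)=1$. If $K$ converges, then $d$ can be taken analytically realizable.*

*Proof:* Substitute the corresponding series for $\xi$, and introduce the proper series $b=s+\omega^TK$. By (7),

$$\dot K=\sum_{i=0}^nU^i\mathbf g_iK+s\,(\partial_h+k^2U\partial_\beta)K .$$

Multiplying (11) by $\rho^T$ gives

$$(kU)^{n+1}\phi_f=\rho^TBK+\sum_{i=2}^n\rho^TA_i\mathbf g_iK .$$

Hence

$$\begin{aligned}\dot b={}&\big((kU+\beta)^{n+1}-(kU)^{n+1}\big)\phi_f+Y^TK+\sum_{i=2}^nY_i^T\mathbf g_iK\\&+\omega^T(\mathbf g_0+U\mathbf g_1)K+s\,\omega^T(\partial_h+k^2U\partial_\beta)K .\end{aligned}$$

Replace $s$ by $b-\omega^TK$, both here and in the equations for $h$ and $\beta$. Every component of $(\dot\xi,\dot b)$ is then an affine function of the outputs (5), with coefficients in $\mathbb R[[\xi,b]]$. These coefficients converge if $K$ does.

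Lemma 2.1, with $\theta=1+h$, gives a series $d$ with $d\circ e_{L,f}=g$. By (6) and Theorem 2.1, $e_{L,f}=c_L\,\check{@}\,d$. ∎

The two lemmas yield the main result of this section.

**Theorem 3.1.** *Let $S\subset\mathbb N_0$ be recursively enumerable. There exist an integer $q$, a proper polynomial $c\in\mathbb Z^q\langle x_0,x_1\rangle$, and a computable sequence of proper polynomials $e_N\in\mathbb Z^q\langle x_0,x_1\rangle$ with the following properties.*

1. *If $N\in S$, then $e_N$ is not dynamically equivalent to $c$.*
2. *If $N\notin S$, then $e_N=c\,\check{@}\,d$ for an analytically realizable $d$ with $(d,\emptyset)=1$.*

*Proof:* There is a counter machine which, started with $N$ in its first counter and zero in the others, halts exactly when $N\in S$ (Minsky, 1967). Number its counters $5,\dots,n$, and view its program as a finite directed graph with initial vertex $\lambda_0$. The halting vertex has no outgoing edge. Every other vertex has either one outgoing edge, which increments a counter $i$, or two outgoing edges. In the latter case, one edge decrements a counter $i$ when it is positive, and the other is taken when that counter is zero.

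Assign to an edge $\tau$ the pair

$$(P_\tau,Q_\tau)=(1,z_i),\quad (z_i,1),\quad (1,1)$$

according as it is an increment, a decrement or a zero edge. Let $\lambda_t$ be the vertex reached after $t$ steps, $\tau_t$ the next edge, and $\mu_t$ the monomial in $z_5,\dots,z_n$ whose exponents are the counter values. Thus $\mu_0=z_5^N$ and $\mu_{t+1}=\mu_tQ_{\tau_t}/P_{\tau_t}$.

Take one unknown $K_*$ and one unknown $K_\tau$ for each edge. Consider the system

$$K_*-z_5D_2K_*=f, \tag{12a}$$

$$D_iK_\tau=0\quad\text{for each zero edge $\tau$ testing counter $i$}, \tag{12b}$$

$$\sum_{\tau\text{ leaves }\lambda}P_\tau K_\tau-z_4\sum_{\tau\text{ enters }\lambda}Q_\tau K_\tau-\delta_{\lambda\lambda_0}D_3K_*=0\quad\text{for each vertex }\lambda. \tag{12c}$$

It has the form $LK=f\mathbf 1_1$, where $L$ has integer coefficients and does not depend on $N$. Let $f_N=I_2^NI_31$, and put $c=c_L$ and $e_N=e_{L,f_N}$.

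Suppose first that $e_N$ is dynamically equivalent to $c$. By Lemma 3.1, (12) has a solution over $\mathcal Z$ with $f=f_N$. The operator $z_5D_2$ preserves length and lowers the number of letters $w_2$, so it is nilpotent in each length. Hence (12a) forces

$$K_*=\sum_{j=0}^Nz_5^jf_{N-j},\qquad D_3K_*=z_5^N .$$

Let $K_\tau^{(t)}$ be the part of $K_\tau$ whose words contain exactly $t$ letters $w_4$. It is claimed, by induction on $t$, that $\lambda_t$ is not the halting vertex, that

$$K^{(t)}_{\tau_t}=z_4^t\mu_t/P_{\tau_t},$$

and that $K^{(t)}_\tau=0$ for all other $\tau$. By the formula for $D_3K_*$ when $t=0$, and by the induction hypothesis when $t>0$, equation (12c) gives

$$\sum_{\tau\text{ leaves }\lambda}P_\tau K^{(t)}_\tau=\delta_{\lambda\lambda_t}\,z_4^t\mu_t\qquad\text{for all }\lambda .$$

If $\lambda_t$ were the halting vertex, its equation would read $0=z_4^t\mu_t$, which is impossible. The claimed values solve these equations and (12b).

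Uniqueness is clear at an increment vertex. At a testing vertex, the difference of two solutions satisfies $z_iK'+K''=0$ and $D_iK''=0$. Applying $D_i^j$ gives $jD_i^{j-1}K'=-z_iD_i^jK'$ for all $j\ge1$. Thus $K'$ is divisible by every power of $z_i$, and $K'=K''=0$. This proves the claim. The machine never halts, so $N\notin S$.

Suppose conversely that $N\notin S$. Write $\phi_j=\phi_{f_j}$ for $0\le j\le N$. Then

$$\mathbf g_2=\partial_{z_2}+3k^2\beta\,\partial_{\phi_0}+k^2\sum_{j=1}^N\phi_{j-1}\partial_{\phi_j},\qquad \mathbf g_3=\partial_{z_3}+k^3\partial_{\phi_0},$$

and $\mathbf g_i=\partial_{z_i}$ for $i\ge4$. Define

$$K_*=k^{n+1}\Big(\sum_{j=0}^Nk^{2j}z_5^j\phi_{N-j}+3k^{2N+2}\beta z_5^{N+1}\Big),\qquad K_\tau=k^{n+2N+4}\sum_{t:\ \tau_t=\tau}\frac{z_4^t\mu_t}{P_\tau}.$$

Direct calculation gives

$$K_*-z_5\mathbf g_2K_*=k^{n+1}\phi_N,\qquad \mathbf g_3K_*=k^{n+2N+4}z_5^N .$$

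If $\tau$ is a zero edge testing counter $i$, then $K_\tau$ does not involve $z_i$. The vertex equations follow from the recursion for $\mu_t$. Hence (11) holds. The sums over $t$ are power series with coefficients $0$ and $1$, so they converge in the open unit polydisc. Lemma 3.2 completes the proof. ∎

The consequences for feedback invariants are as follows.

**Corollary 3.1.** *Let $c$, $q$ and $e_N$ be given by Theorem 3.1 for the halting set.*

1. *Membership of a polynomial with rational coefficients in the dynamic orbit of $c$ is $\Pi^0_1$-complete. It remains undecidable for every class of controllers containing the analytically realizable ones.*
2. *No algorithm assigns finite strings to the rational-coefficient polynomial plants with one input and $q$ outputs so that two plants receive the same string exactly when they are dynamically equivalent.*
3. *For every computable function $\varphi:\mathbb N_0\to\mathbb N_0$, some $e_N$ is dynamically equivalent to $c$ to order $\varphi(N)$ without being dynamically equivalent to $c$.*

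*Proof:* By Lemma 2.2, nonmembership is recursively enumerable. Theorem 3.1 reduces the halting problem to nonmembership, for each of the stated classes. If (2) or (3) failed, the halting set would be decidable, in the second case by Lemma 2.2. ∎

The number $q$ above depends on a universal machine. The next result gives a different obstruction with a plant that has four states and ten outputs.

**Theorem 3.2.** *Let $n=3$, $p=\ell=1$, $f=\emptyset$, and for $\alpha\in\mathbb R$ let*

$$L=(1-z_2-z_3)\,T,\qquad T=(z_2D_2+1)-\alpha(z_3D_3+1).$$

*The polynomials $c_L$ and $e_{L,f}$ depend affinely on $\alpha$. They are dynamically equivalent, with formal controllers allowed, if and only if $\alpha$ is not a positive rational number.*

*Proof:* Affine dependence follows from (5) and (6). The operator $T$ multiplies $z_2^az_3^b$ by $a+1-\alpha(b+1)$. If $\alpha$ is not a positive rational, none of these factors vanishes. Then $TK=(1-z_2-z_3)^{-1}$ has a solution in $\mathbb R[[z]]$, and $k^4K$ satisfies (11).

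Now let $\alpha=(a+1)/(b+1)$, with $a,b\in\mathbb N_0$ and $N=a+b$ minimal, and suppose that the series are equivalent. Since $T$ preserves length, Lemma 3.1 gives a homogeneous $K\in\mathcal Z$ of length $N$ with $TK=(z_2+z_3)^N$. It suffices to show that $K\in\mathbb R[z]$, because the coefficient of $z_2^az_3^b$ then gives a contradiction.

The right shifts $R_2,R_3$, which remove a final letter, are derivations commuting with $D_2$ and $D_3$. Every iterated commutator $R$ of at least two right shifts annihilates $z_2$ and $z_3$, and so commutes with $T$. If a homogeneous series $H$ is annihilated by all such $R$, then so are all its iterated right shifts. The right shifts therefore commute on these series. Consequently, the coefficients of $H$ do not depend on the order of the letters, and $H\in\mathbb R[z]$.

It is now shown by induction on length that a homogeneous $H$ of length at most $N$ with $TH\in\mathbb R[z]$ lies in $\mathbb R[z]$. Indeed, $TRH=RTH=0$, and $RH$ has smaller length. Thus $RH\in\mathbb R[z]$ by induction, and $RH=0$ by the minimality of $N$. This holds for every $R$, so $H\in\mathbb R[z]$. Taking $H=K$ completes the proof. ∎

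In particular, dynamic equivalence is not a semialgebraic relation on the finite-dimensional space spanned by these plants. No finite list of semialgebraic invariants, such as ranks or rational functions of the coefficients, is complete on that space.

## 4. Equivalence Under Multiplicative Static Output Feedback

Let $m$ and $q$ be arbitrary. The controllers in Theorem 3.1 store an entire computation in the Taylor coefficients of analytic functions. The aim of this section is to show that a static feedback between polynomial plants can always be given a finite description.

**Theorem 4.1.** *Let $c,e\in\mathbb R^q\langle X\rangle$ be statically equivalent proper polynomials. Then $e=c\,\bar{@}\,d$ for a purely improper $d$ whose components are algebraic series. In particular, $d$ converges near the origin.*

*Proof:* Let $e=c\,\bar{@}\,d$ with $d$ formal. Choose $M$ in Section 2.4 so that $e\in\mathcal P^q$. Put $g=d(e)$ and $\Phi=\Phi_g$. Then $\Phi c=e$, and each $g_i$ is a unit of $\widehat{\mathcal P}$.

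Let $\mathcal O$ be the finite set consisting of the components of $c$ and their iterated left shifts. By (2),

$$D_i\Phi a=g_i\,\Phi D_ia\qquad(a\in\mathcal O), \tag{13}$$

so $\Phi\mathcal O\subset\widehat{\mathcal P}$ by induction. If a letter $x_i$, $i\ge1$, does not occur in $c$, then $\Phi c$ does not depend on $g_i$, and one may assume $d_i=1$. For every other $i\geq1$, it will be shown that $g_i$ is $j$-algebraic for $j=0,\dots,m$.

If $D_jc=0$, then $D_je=0$ by (13). Hence $D_jg_i=0$ and $E_jg_i=g_i$, as required.

Otherwise, let $\lambda\in\widehat{\mathcal P}[[\sigma]]$ be the primitive of $E_jg_j$ that vanishes at $\sigma=0$. Equation (13) gives $\partial_\sigma E_j\Phi a=(\partial_\sigma\lambda)\,E_j\Phi D_ja$. Induction on the degree of $a$ yields the finite expansion

$$E_j\Phi a=\sum_{t\ge0}\Phi(D_j^ta)\frac{\lambda^t}{t!}\qquad(a\in\mathcal O). \tag{14}$$

Choose $a=c_l$ with $D_jc_l\ne0$. The left side of (14) is then $E_je_l\in\mathcal P[\sigma]$. The right side is a nonconstant polynomial in $\lambda$ over $\widehat{\mathcal P}$, since $\Phi$ is injective. Thus $\lambda$ is algebraic over $\widehat{\mathcal P}[\sigma]$.

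By (14), every element of $\Phi\mathcal O$ is $j$-algebraic. Since $x_i$ occurs in $c$, some $a\in\mathcal O$ has $D_ia\ne0$. Lemma 2.4(a) now shows that $g_i=D_i\Phi a/\Phi D_ia$ is $j$-algebraic.

By Lemma 2.4(b), each $g_i(\zeta)$ is an algebraic series. Since $g_i=d_i(e)$, there are formal series $b_l$ with

$$d_i(y)-\sum_{l=1}^q\big(y_l-e_l(\zeta)\big)\,b_l(y,\zeta)=g_i(\zeta).$$

This is a linear equation for $d_i$ and the $b_l$ with algebraic data. Theorem 2.2 gives an algebraic solution whose first component $d_i'$ depends only on $y$. Substituting $y=e(\zeta)$ gives $d'(e)=g$. Hence $d'$ is purely improper, and $e=c\,\bar{@}\,d'$ by Theorem 2.1. ∎

The word "algebraic" cannot be replaced by "rational".

**Example 4.1.** Let $m=q=1$, $c=V+V^2/2$ and $e=V$. With $U=\Phi_gV$, the equation $\Phi_gc=e$ reads $(1+U)^2=1+2V$. Since $g=D_1U$, the only static feedback law is $d(y)=(1+2y)^{-1/2}$.

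The static counterpart of Corollary 3.1 can now be proved. The invariant ideals below are the usual device for testing equality of polynomial systems; see Clemente (2025) for that problem.

**Theorem 4.2.** *Static equivalence of proper polynomials with rational coefficients is decidable, uniformly in the numbers of inputs and outputs.*

*Proof:* By Lemma 2.2, the inequivalent pairs are recursively enumerable. It remains to enumerate the equivalent pairs.

By Theorems 4.1 and 2.3, it suffices to consider feedback laws $d$ given by the first $m$ components of an implicit function $\varphi(y)$. Such a law is specified by a real square polynomial system $Q$ and a point $\varphi_0$ with

$$Q(0,\varphi_0)=0,\qquad \det\partial_\varphi Q(0,\varphi_0)\ne0,$$

whose first $m$ coordinates are nonzero. Put $\Delta(y)=1/\det\partial_\varphi Q(y,\varphi(y))$. The partial derivatives of $\varphi$ and $\Delta$ are explicit polynomials in $(y,\varphi,\Delta)$.

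With $\zeta$ and $\mathcal O$ as above, consider the finite vector of series

$$\chi=\big(\zeta,\ \varphi(e),\ \Delta(e),\ (\Phi_{d(e)}a)_{a\in\mathcal O}\big).$$

By (2) and the chain rule, $D_i\chi=\mathbf p_i(\chi)$ for explicit polynomial vector fields $\mathbf p_i$. Their coefficients, and the point $\chi_0=(\chi,\emptyset)$, depend rationally on $\varphi_0$ and the coefficients of $Q$. The components of $\Phi_{d(e)}c-e$ are explicit polynomials $\theta_l(\chi)$.

These components vanish if and only if some polynomial ideal contains all the $\theta_l$, is stable under all the $\mathbf p_i$, and vanishes at $\chi_0$. For necessity, take the ideal of all relations satisfied by $\chi$. For sufficiency, note that every iterated shift of $\theta_l(\chi)$ then has zero constant term.

Such an ideal is finitely generated. Its required properties are therefore witnessed by finitely many generators and by cofactors expressing the ideal memberships. Bound the dimension of $\varphi$, the number of generators and all degrees by an integer $b$. The existence of $Q$, $\varphi_0$ and these witnesses is then a first-order sentence over the real field with rational coefficients, and so is decidable. The pair $(c,e)$ is equivalent exactly when this sentence holds for some $b$. ∎

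## 5. Conclusions and Future Work

The two multiplicative feedback actions have parallel closed-loop formulas but different classification problems. For polynomial plants with rational coefficients, dynamic equivalence is undecidable, already against one fixed single-input, multi-output plant. Thus no finite computable system of invariants is complete in that setting. Infinite systems of invariants are not excluded, but the order at which two plants become distinguishable has no computable bound. For proper plants of the same kind, static equivalence is decidable and is always achieved by an algebraic feedback law.

The number of outputs in Corollary 3.1 was not optimized. The least number for which the dynamic problem is undecidable is not determined here, and in particular the SISO case is left open. It would also be of interest to bound the complexity of the static procedure and to extend it to rational generating series.
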